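# The exact cost of oscillating stepsizes in the viscosity gradient-projection algorithm

Claude

*Autonomous unpublished manuscript*

**Abstract.** The viscosity gradient-projection algorithm remains norm convergent when bounded variation of the stepsizes is relaxed to $\gamma_{n+1}-\gamma_n\to0$ [16]. We determine what this relaxation costs in the rate of the residual. Take a solvable convex $L$-smooth problem, stepsizes in $[a,b]\subset(0,2/L)$, and regular weights such as $\theta_n=1/(n+2)$. Suppose $\gamma_{n+1}-\gamma_n=O(\omega_n\theta_n)$, where $1\le\omega_n\le1/\theta_n$ and $\omega_n\uparrow\infty$. We prove that the residual is $O(\theta_n\sqrt{\log\omega_n})$, with an explicit asymptotic constant. If $a<b$ and the space is infinite-dimensional, we construct one unconstrained problem and one such stepsize sequence for which the upper limit equals this constant, from every starting point. In finite dimensions the residual is always $O(\theta_n)$.

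**AMS subject classifications:** Primary 90C25, 47J26; secondary 47H09, 90C60.

**Keywords and phrases:** Gradient-projection, viscosity approximation method, Halpern iteration, asymptotic regularity, lower bound.

## 1. Introduction

Let $C$ be a nonempty closed convex subset of a real Hilbert space $H$, and consider the problem

$$\min\{f(x):x\in C\}.\tag{1}$$

Throughout, $f:H\to\mathbb R$ is convex and $L$-smooth, meaning that $\nabla f$ is $L$-Lipschitz, and the solution set $S$ of (1) is nonempty.

The gradient-projection algorithm for (1) may converge only weakly. Norm convergence is restored by the viscosity approximation method (VAM) [11]:

$$y_n=P_C(x_n-\gamma_n\nabla f(x_n)),\qquad x_{n+1}=\theta_nh(x_n)+(1-\theta_n)y_n.\tag{2}$$

Here $x_0\in C$, $\theta_n\in[0,1]$, and $h:C\to C$ is a contraction with constant $\rho<1$. A constant map $h\equiv u$ gives Halpern's method [7]. We write $x^*$ for the fixed point of $P_Sh$.

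Xu [15] proved that $x_n\to x^*$ under hypotheses that include $\sum|\gamma_{n+1}-\gamma_n|<\infty$. He later obtained the following refinement.

**Theorem 1.1** ([16, Theorem 3.2]). *The sequence (2) converges in norm to $x^*$ provided that*

- *(a) $0<\liminf\gamma_n\le\limsup\gamma_n<2/L$;*
- *(b) $\gamma_{n+1}-\gamma_n\to0$;*
- *(c) $\theta_n\to0$ and $\sum\theta_n=\infty$.*

Xu asks whether (b) is needed. For convergence alone it is not, by the theory of strongly quasinonexpansive sequences; see Aoyama and Kohsaka [1]. In [16], however, the role of (b) is to give $\|x_{n+1}-x_n\|\to0$. Equivalently, it gives the decay of the *residual*

$$r_n:=\|x_n-y_n\|/\gamma_n,$$

which is the usual stopping criterion and equals $\|\nabla f(x_n)\|$ when $C=H$. One may therefore ask how the variation of the stepsizes governs the speed of this decay. For a constant stepsize, the benchmark is the following theorem.

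**Theorem 1.2** (Lieder [10]). *Let $T:H\to H$ be nonexpansive with a fixed point $z$, and let $x_{n+1}=\frac1{n+2}x_0+\frac{n+1}{n+2}Tx_n$. Then $\|x_n-Tx_n\|\le2\|x_0-z\|/(n+1)$ for $n\ge1$, and this bound is tight.*

Sabach and Shtern [12] obtained the order $1/n$ for the viscosity method with a fixed mapping. Cheval and Leuştean [4] and Firmino and Leuştean [6] obtained it for resolvents with particular convergent stepsizes, such as $(n+2)/(n+1)$. The general rates in [6] assume bounded variation. We know of no published sharp rate for (2) under (b).

This note gives that rate, together with its constant. We use the following assumptions.

- **(A1)** $0<a\le\gamma_n\le b<2/L$.
- **(A2)** $\theta_n\in(0,1)$, $\theta_n\to0$, and $0\le1/\theta_{n+1}-1/\theta_n\le1$.
- **(A3)** $(\omega_n)$ is nondecreasing and $1\le\omega_n\le1/\theta_n$.

Assumption (A2) implies (c), and it holds for $\theta_n=(n+2)^{-p}$ with $0<p\le1$. If, in addition, $\omega_n\to\infty$ and $\gamma_{n+1}-\gamma_n=O(\omega_n\theta_n)$, we prove that

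$$\limsup_{n\to\infty}\frac{r_n}{\theta_n\sqrt{\log\omega_n}}\le\frac1{\sqrt8}\Big(\frac1a-\frac1b\Big)\|h(x^*)-x^*\|.\tag{3}$$

The choice $\omega_n=1/\theta_n$ allows arbitrary stepsizes in $[a,b]$.

Our main result is an example in which (3) is an equality between positive numbers. It exists whenever $a<b$ and $\dim H=\infty$, and it satisfies all hypotheses of Theorem 1.1. So that theorem cannot be supplemented with the rate $O(\theta_n)$, although this rate holds under (A1), (A2) and the older bounded variation hypothesis. We also show that no such example exists in finite dimensions.

Logarithmic losses of a related kind are known for the last function value of subgradient methods [8, 17]. Those works, and the failure of maximal regularity in the supremum norm [2], suggested our use of geometrically shrinking time scales. In our example the objective is smooth and its gradients are exact. The only disturbance is a scalar, the stepsize, which changes the relative strength of the pull toward the anchor.

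## 2. Preliminaries

Let $F$ equal $f$ on $C$ and $+\infty$ elsewhere, and let $N_C$ denote the normal cone. Put

$$\mu=\tfrac12(1/a+1/b),\qquad\kappa=\tfrac12(1/a-1/b).$$

The following facts are standard; see [3] and [16, Section 2].

**Proposition 2.1.** *Let $0<\gamma<2/L$.*

*(i) For all $x,y\in H$,*
$$\tfrac1{2L}\|\nabla f(x)-\nabla f(y)\|^2\le f(x)-f(y)-\langle\nabla f(y),x-y\rangle\le\tfrac L2\|x-y\|^2.$$

*(ii) The map $I-\gamma\nabla f$ is nonexpansive. If $y=P_C(x-\gamma\nabla f(x))$ and $z\in S$, then*
$$\|y-z\|^2\le\|x-z\|^2-\tfrac{2-\gamma L}{2+\gamma L}\|x-y\|^2.$$

*(iii) If $\Phi$ is proper, convex and lower semicontinuous, its Moreau envelope $\min_z\{\Phi(z)+\frac L2\|\cdot-z\|^2\}$ is convex and $L$-smooth. Its gradient at $z+g/L$ is $g$ whenever $g\in\partial\Phi(z)$.*

For such a $\Phi$ and $s>0$, we use the scaled gap between $\Phi$ and a Moreau envelope:

$$E_s^\Phi(y)=\sup_z\Big\{\frac2s\big(\Phi(y)-\Phi(z)\big)-\frac{\|y-z\|^2}{s^2}\Big\}.$$

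**Lemma 2.1.** *If $g\in\partial\Phi(y)$, then for all $y',d\in H$,*

$$E_s^\Phi(y)\le E_s^\Phi(y')+\frac{4\|g\|\|y-y'\|}s+\frac{\|y-y'\|^2}{s^2},\qquad E_s^\Phi(y)\le E_s^{\Phi-\langle d,\cdot\rangle}(y)+2\|d\|\|g\|.$$

*Proof.* The supremum defining $E_s^\Phi(y)$ is attained at $z=\operatorname{prox}_{s\Phi}y$. Since $y=\operatorname{prox}_{s\Phi}(y+sg)$, we have $\|y-z\|\le s\|g\|$. Insert this $z$ into the suprema on the right, and use $\Phi(y')\ge\Phi(y)-\|g\|\|y-y'\|$. □

**Lemma 2.2.** *Let $\gamma,s>0$, $g\in\partial\Phi(y^+)$, and $y-y^+=\gamma v$, where $v=g+q-\varepsilon$. Suppose*

$$\Phi(y)-\Phi(y^+)\ge\gamma\langle g,v\rangle+\|q\|^2/(2L).$$

*Put $\lambda=\gamma/(s+\gamma)$. If $\lambda+L\gamma<2$, then*

$$E_s^\Phi(y^+)\le E_{s+\gamma}^\Phi(y)+\frac{\lambda\|\varepsilon\|^2}{2-\lambda-L\gamma}.\tag{4}$$

*If $q=0$, then, with no restriction on $\lambda$,*

$$E_s^\Phi(y^+)\le E_{s+\gamma}^\Phi(y)+\frac{\|\varepsilon\|^2}2\log\frac{s+\gamma}s.\tag{5}$$

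*Proof.* Fix $z\in\operatorname{dom}\Phi$. Set $\xi=(y^+-z)/s$, $\zeta=v-\xi$, and $A=(\Phi(y^+)-\Phi(z))/s$. Then $A\le\langle g,\xi\rangle$ and

$$E_{s+\gamma}^\Phi(y)\ge2(1-\lambda)A+2\lambda\langle g,v\rangle+\frac{\lambda\|q\|^2}{L\gamma}-\|\xi+\lambda\zeta\|^2.$$

Since $g-\xi=\zeta-q+\varepsilon$, it follows that

$$\begin{aligned}E_{s+\gamma}^\Phi(y)-(2A-\|\xi\|^2)&\ge\lambda\Big[2\langle g-\xi,\zeta\rangle+\frac{\|q\|^2}{L\gamma}-\lambda\|\zeta\|^2\Big]\\&\ge\lambda\big[(2-\lambda-L\gamma)\|\zeta\|^2+2\langle\varepsilon,\zeta\rangle\big].\end{aligned}$$

Minimizing over $\zeta$ and taking the supremum over $z$ gives (4).

If $q=0$, the hypothesis holds for every $L>0$. Let $L\to0$ and use $\lambda/(2-\lambda)\le-\frac12\log(1-\lambda)$. □

The next two lemmas concern (2) under (A1) and (A2). Define

$$e_k=x_{k+1}-y_k,\qquad G_k=\frac{x_k-y_k}{\gamma_k},\qquad v_k=\frac{y_{k-1}-y_k}{\gamma_k},$$

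$$\nu_k=G_k-\nabla f(x_k)\in N_C(y_k),\qquad g_k=\nabla f(y_k)+\nu_k\in\partial F(y_k).$$

Proposition 2.1(i) gives

$$F(z)\ge F(y_k)+\langle G_k,z-y_k\rangle-\tfrac L2\gamma_k^2r_k^2,\qquad z\in H.\tag{6}$$

Fix a large $n$ and write

$$\theta=\theta_n,\qquad m=\lfloor1/(2\theta)\rfloor,\qquad s_k=\sum_{i=k+1}^n\gamma_i,\qquad\mathcal E_k=E^F_{s_k}(y_k)\quad(k<n).$$

By (A2), $n-m\to\infty$, and $\theta\le\theta_k\le2\theta$ for $n-m\le k\le n$. The letters $K$ and $c$ denote positive constants that do not depend on the indices and may change from line to line.

Induction gives $\|x_k-x^*\|\le\max\{\|x_0-x^*\|,\|h(x^*)-x^*\|/(1-\rho)\}$. Hence $e_k=\theta_k(h(x_k)-y_k)$ satisfies $\|e_k\|\le K\theta_k$.

**Lemma 2.3.** *For $n-m<k\le n$,*

$$\|g_k\|\le r_k,\qquad\big|\|v_k\|-r_k\big|\le K\theta,\qquad r_{k+1}\le\|g_k\|+K\theta,\tag{7}$$

$$\|g_k\|^2+c\|v_k-g_k\|^2\le\|g_{k-1}\|^2+K\theta^2,\tag{8}$$

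$$r_n\le e^{K\theta(n-k)}r_k+K\theta\Big(1+\sum_{i=k}^{n-1}|\gamma_{i+1}-\gamma_i|\Big).\tag{9}$$

*Proof.* Let $U_k=I-\gamma_k\nabla f$. The first two parts of (7) follow from $\gamma_kg_k=U_kx_k-U_ky_k$ and $v_k=G_k-e_{k-1}/\gamma_k$. Since $y_k=P_C(y_k+\gamma_{k+1}\nu_k)$, nonexpansiveness of $P_C$ gives

$$\|v_{k+1}\|\le\|\nu_k+\nabla f(x_{k+1})-e_k/\gamma_{k+1}\|.\tag{10}$$

This implies the third part.

Put $q_k=\nabla f(y_{k-1})-\nabla f(y_k)$ and $\varepsilon_k=(U_kx_k-U_ky_{k-1})/\gamma_k$. By Proposition 2.1,

$$v_k=g_k+q_k-\varepsilon_k,\qquad\|\varepsilon_k\|\le K\theta,\qquad F(y_{k-1})-F(y_k)\ge\gamma_k\langle g_k,v_k\rangle+\frac{\|q_k\|^2}{2L}.\tag{11}$$

The same proposition and monotonicity of $N_C$ give $\langle g_{k-1}-g_k,v_k\rangle\ge\|q_k\|^2/(Lb)$. Therefore

$$\begin{aligned}\|g_{k-1}\|^2-\|g_k\|^2&=2\langle g_{k-1}-g_k,v_k\rangle+\|v_k-g_{k-1}\|^2-\|v_k-g_k\|^2\\&\ge\tfrac2{Lb}\|v_k-g_k+\varepsilon_k\|^2-\|v_k-g_k\|^2.\end{aligned}$$

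As $2/(Lb)>1$, Young's inequality yields (8).

Finally, let $D_k=\|x_{k+1}-x_k\|/\gamma_k$, so that $|D_k-r_k|\le K\theta$. We have

$$\gamma_k(\nu_k+\nabla f(x_{k+1}))-e_k=U_kx_k-U_kx_{k+1}.$$

Thus (10) gives $\|v_{k+1}\|\le D_k+K\theta|\gamma_{k+1}-\gamma_k|$. Moreover,

$$x_{k+2}-x_{k+1}=\theta_{k+1}(h(x_{k+1})-h(x_k))-(1-\theta_{k+1})\gamma_{k+1}v_{k+1}+(\theta_{k+1}-\theta_k)(h(x_k)-y_k),$$

and $|\theta_{k+1}-\theta_k|\le\theta_k^2$. Hence

$$D_{k+1}\le(1+K\theta)D_k+K\theta|\gamma_{k+1}-\gamma_k|+K\theta^2.$$

Iterating and using $m\theta\le\frac12$ proves (9). □

**Lemma 2.4.** *There is an integer $\ell_0$ such that, for all large $n$ and $\ell_0\le\ell\le m/2$,*

$$\mathcal E_{n-\ell}\le K\theta^2\log\frac m\ell,\qquad\min_{n-\ell<k\le n}r_k\le K\theta\sqrt{\log\frac m\ell}.$$

*Proof.* Let $\Delta_k=\|x_k-x^*\|^2-\|y_k-x^*\|^2$. Then $\Delta_k\ge2\gamma_k\langle G_k,y_k-x^*\rangle$, and $\Delta_k\ge cr_k^2$ by Proposition 2.1(ii). So (6) gives $F(y_k)-F(x^*)\le K\Delta_k$.

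Since $\|x_{k+1}-x^*\|^2\le\|y_k-x^*\|^2+K\theta$, the sum of the $\Delta_k$ over $n-m\le k\le n$ is at most $K$. Hence some $j\in[n-m,n-m/2]$ satisfies

$$F(y_j)-F(x^*)\le K\theta.\tag{12}$$

In particular, $\mathcal E_j\le2K\theta/s_j\le K\theta^2$.

Choose $\ell_0$ with $b/(a\ell_0)\le1-Lb/2$. By (4) and (11), for $j<k\le n-\ell_0$,

$$\mathcal E_k-\mathcal E_{k-1}\le K\theta^2\gamma_k/s_{k-1}\le K\theta^2\log(s_{k-1}/s_k).$$

Summation proves the first assertion.

Let $\operatorname{Av}$ denote the average over $n-\ell<k\le n$ with weights $\gamma_k/s_{n-\ell}$. For $0<\tau\le1$, insert $z=(1-\tau)y_{n-\ell}+\tau y_n$ into the definition of $\mathcal E_{n-\ell}$. Convexity gives

$$\mathcal E_{n-\ell}\ge\operatorname{Av}\Big[2\tau\frac{F(y_{k-1})-F(y_k)}{\gamma_k}-\tau^2\|v_k\|^2\Big].\tag{13}$$

By (11),

$$\frac{F(y_{k-1})-F(y_k)}{\gamma_k}\ge\Big(1-\frac{Lb}2\Big)\|v_k\|^2-K\theta\|v_k\|.\tag{14}$$

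Taking $\tau=1-Lb/2$, we find an index $k$ with $\|v_k\|\le K(\sqrt{\mathcal E_{n-\ell}}+\theta)$. Now apply (7). □

We turn to the ingredients of the example. In the next lemma, $w$ will be the direction of the anchor, $p$ a rescaled gradient, $\sigma$ a centered reciprocal stepsize, and $T(t)\,dt$ the time spent near the parameter value $t$. Properties (iii) and (iv) will ensure that the gradients come from a convex function.

**Lemma 2.5.** *Let $\dim H=\infty$, $\|w\|=1$, and $0<\eta\le1/20$. There are Lipschitz maps $p:[0,\infty)\to H$ and $\sigma:[0,\infty)\to[-1,1]$, and constants $c,M>0$ and $Q\ge1$, with the following properties. Write*

$$V=p-\sigma w,\qquad\Gamma(s,t)=\langle p(s)-p(t),V(t)\rangle,\qquad T(t)=e^{-t}+Me^{-2Qt}.$$

*(i) $p(0)=0$, $\sigma(0)<0$, and $\langle p,w\rangle\le0$. Some $w'\perp w$ satisfies $\langle p(t),w'\rangle>0$ for all $t>0$.*

*(ii) $\lim_{t\to\infty}\|p(t)\|^2/t\ge\frac12-3\eta$.*

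*(iii) $\Gamma(s,t)\le-c\min\{1,s-t\}$ for $t\le s$.*

*(iv) $\int_s^{s'}[\Gamma(s,t)-c(t-s)]\,T(t)\,dt\ge0$ for $s\le s'$.*

*Proof. Step 1: the curve.* Choose a periodic $C^1$ function $A\le0$ such that $A(1)=0$, $|A'|\le\frac12$, $A'$ is $(\eta^2/32)$-Lipschitz, and the mean of $(A')^2$ is at least $(1-\eta)/4$. A triangular wave with a long period and rounded corners will do. Put

$$\lambda=4\operatorname{mean}\big((A')^2\big)-\tfrac12-2\eta\in[\tfrac12-3\eta,\tfrac12].$$

Let $\delta(t)$ equal $\delta_0\in(0,\frac14]$ on $[1,t_0]$, equal $1$ on $[t_0+1,\infty)$, and be affine in between. For $t\ge1$ define

$$\alpha=-\tfrac14+\delta A,\qquad\sigma=-1+\delta(1+2A'),\qquad\chi=(\tfrac14+\eta)\delta^2,$$

$$\beta(t)^2=\frac1{16}-2\int_1^t\big[(\alpha-\sigma)\alpha'+\chi\big].\tag{15}$$

By periodicity, the right side of (15) equals

$$\tfrac1{16}+\lambda\delta_0^2(t-1)+O(\delta_0)\ \text{ on }[1,t_0],\qquad\lambda\delta_0^2t_0+\lambda(t-t_0)+O(1)\ \text{ on }[t_0,\infty).$$

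The implied constants do not depend on $\delta_0$ or $t_0$. Choosing $\delta_0$ small and then $t_0$ large, we obtain a positive function $\beta$ with

$$\beta(t)^2\ge\tfrac1{32},\qquad(\alpha(t)-\sigma(t))(\alpha(s)-\alpha(t))\le\tfrac14\beta(t)^2\qquad(s,t\ge1).\tag{16}$$

Indeed, for $t\le t_0$ the first factor is $\frac34+O(\delta_0)>0$, and the second is at most $-\delta_0A(t)$. For $t\ge t_0$ the product is bounded independently of $t_0$.

Since $\beta\beta'$ is bounded and $\beta(t)^2/t\to\lambda$, there is $t_1\ge\max\{t_0+1,\eta^{-2}\}$ such that $t/4\le\beta^2\le t$ and $|\beta'|\le\eta$ on $[t_1,\infty)$.

Take an orthonormal sequence $(w_j)_{j\ge0}$ in $w^\perp$ and set $\psi(x)=e^{-x^2/2}\sum_jx^jw_j/\sqrt{j!}$. Then $\langle\psi(x),\psi(y)\rangle=e^{-(x-y)^2/2}$, so $\psi$ is a unit-speed curve on the unit sphere. With $B>0$ to be fixed in Step 2, put

$$\varphi(t)=2\eta\sqrt t+B\min\{t,t_1+1\},\qquad p(t)=\alpha(t)w+\beta(t)\psi(\varphi(t))\qquad(t\ge1).$$

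On $[0,1]$ put $p(t)=tp(1)$ and $\sigma(t)=\sigma(1)=-1+\delta_0$.

Properties (i) and (ii) hold, with $w'=\psi(\varphi(1))$. For $t>t_1+1$ we have

$$\|p'\|^2\le\tfrac14+2\eta^2,\qquad|\sigma'|\le\eta^2/16,\tag{17}$$

so $p$ and $\sigma$ are Lipschitz.

By (15), $\langle p',V\rangle=-\chi$ almost everywhere on $(1,\infty)$. On $(0,1)$ we have $\langle p',V\rangle=t/8-(1-\delta_0)/4\le-1/16$. Thus $\langle p',V\rangle\le-\chi_0$ almost everywhere, where $\chi_0=\delta_0^2/4$.

*Step 2: proof of (iii).* Let $1\le t\le s$, and write

$$d=s-t,\qquad Z=e^{-(\varphi(s)-\varphi(t))^2},\qquad X=(\alpha(t)-\sigma(t))(\alpha(s)-\alpha(t)).$$

The arithmetic-geometric mean inequality gives

$$\begin{aligned}\Gamma(s,t)&=X+\beta(t)\beta(s)\sqrt Z-\beta(t)^2\\&\le(1-Z)\big[X-\tfrac12\beta(t)^2\big]+Z\big[X+\tfrac12\beta(s)^2-\tfrac12\beta(t)^2\big].\end{aligned}$$

By (16), the first bracket is at most $-\beta(t)^2/4$. By (15), the second equals

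$$-\tfrac12(\alpha(s)-\alpha(t))^2+\int_t^s\big[(\sigma-\sigma(t))\alpha'-\chi\big]\le\tfrac12J_td^2-\chi_0d,$$

where $J_t$ is the product of the Lipschitz constants of $\sigma$ and $\alpha$ on $[t,\infty)$. We claim that, for large $B$,

$$4J_td^2\le\beta(t)^2(Z^{-1}-1).\tag{18}$$

Put $Y=2\eta(\sqrt s-\sqrt t)$, so that $d=\sqrt t\,Y/\eta+Y^2/(4\eta^2)$. If $t\ge t_1$, then

$$d^2\le\frac{2t}{\eta^2}\Big(Y^2+\frac{Y^4}2\Big)\le\frac{2t}{\eta^2}(Z^{-1}-1).$$

Since $J_t\le\eta^2/32$ and $\beta(t)^2\ge t/4$, this gives (18).

If $t\le t_1$, then $\varphi(s)-\varphi(t)\ge Y+B\min\{1,d\}$, whence

$$Z^{-1}-1\ge B^2e^{Y^2}\min\{1,d\}^2.$$

Also $\max\{1,d\}^2\le Ke^{Y^2}$, with $K$ depending only on $t_1$ and $\eta$. As $\alpha,\beta,\sigma$ do not depend on $B$, a large $B$ gives (18) in this case too.

It follows that

$$\Gamma(s,t)\le-\tfrac18(1-Z)\beta(t)^2-Z\chi_0d\le-\min\{\tfrac1{256},\chi_0d\}.$$

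This proves (iii) for $t\ge1$, with $c=\min\{1/256,\chi_0/2,\eta/2\}$.

For $t\le s\le1$ we have $\Gamma(s,t)\le-(s-t)/16$. For $t\le1\le s$, use $V(t)=tV(1)+(1-t)(1-\delta_0)w$ and $\alpha(s)\le\alpha(1)$ to get

$$\Gamma(s,t)\le\Gamma(1,t)+t\,\Gamma(s,1)\le-\frac{1-t}{16}-tc\min\{1,s-1\}\le-c\min\{1,s-t\}.$$

*Step 3: proof of (iv).* For $t=s+d\ge s$,

$$\Gamma(s,t)=-\int_s^t\langle p',V\rangle-\int_s^t\langle p'(\tau),V(t)-V(\tau)\rangle\,d\tau.$$

For a suitable $Q\ge1$ this gives

$$\Gamma(s,t)-cd\ge\tfrac12\chi_0(d-Qd^2/2).\tag{19}$$

If $s\ge t_1+1$, then (17) gives the better bound

$$\Gamma(s,t)-cd\ge(\tfrac14+\tfrac\eta2)d-\tfrac12(\tfrac14+3\eta^2)d^2\ge(\tfrac14+\tfrac\eta2)(d-d^2/2).$$

For all $k,D>0$,

$$\int_0^D(x-kx^2/2)e^{-kx}\,dx=\tfrac12D^2e^{-kD}\ge0.$$

Using this with $k=1$ and $k=2Q$ proves (iv) for $s\ge t_1+1$. The case $k=2Q$ also gives

$$\int_0^D(x-Qx^2/2)e^{-2Qx}\,dx\ge\frac12\int_0^Dxe^{-2Qx}\,dx\ge\tfrac14e^{-2Q}\min\{1,D^2\}.$$

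On the other hand, $\int_0^D(x-Qx^2/2)e^{-x}\,dx\ge-Q\min\{1,D^2\}$. By (19), the choice $M=4Qe^{2Q(t_1+2)}$ proves (iv) for $s\le t_1+1$. □

The last lemma converts this curve into a finite piece of an exact orbit.

**Lemma 2.6.** *Let $\dim H=\infty$ and $0<a<b\le1/L$. Assume (A2), (A3) and $\omega_n\to\infty$. Let $R=\|u-\bar z\|>0$, $0<\eta\le1/20$, $\delta>0$, and $k_0\in\mathbb N$. There are integers $n>k\ge k_0$ and, for $k\le i\le n$, stepsizes $\gamma_i\in[a,b]$ and triples $(z_i,g_i,\phi_i)\in H\times H\times\mathbb R$ such that:*

*(i) $\gamma_k=a$, and for $k\le i<n$ we have $|\gamma_{i+1}-\gamma_i|\le\delta\omega_i\theta_i$ and, with $\tilde x_i=z_i+g_i/L$,*
$$\tilde x_{i+1}=\theta_iu+(1-\theta_i)(\tilde x_i-\gamma_ig_i);\tag{20}$$

*(ii) the affine functions $l_i(z)=\phi_i+\langle g_i,z-z_i\rangle$ satisfy $l_i(z_j)\le\phi_j$ for all $i,j$;*

*(iii) $\|z_i-\bar z\|$, $\|g_i\|$ and $|\phi_i|$ are at most $\delta$;*

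*(iv) some $\hat w\in H$ satisfies $\langle g_i,\hat w\rangle>0$ for all $i$;*

*(v) $\|g_n\|^2\ge(\frac12-5\eta)\kappa^2R^2\theta_n^2\log\omega_n$ and $1/\theta_k\le\delta\sqrt{\log\omega_n}$.*

*Proof.* Apply Lemma 2.5 with $w=(u-\bar z)/R$. Fix $k\ge k_0$ with $\theta_k\le La/2$ and $2R\theta_k/a\le\delta/2$.

There are arbitrarily large $N$ for which

$$\omega_{N+\lceil1/\theta_N\rceil}\le\omega_N^{1+\eta}.\tag{21}$$

Otherwise, iterating $N\mapsto N+\lceil1/\theta_N\rceil$ would make $\omega_N$ grow doubly exponentially. But $1/\theta_N$ at most triples at each iteration, which contradicts (A3).

Below, $N\to\infty$ through values satisfying (21), and

$$\theta=\theta_N,\qquad\omega=\omega_N,\qquad m=\lceil\theta^{-1}\omega^{-\eta}\rceil,\qquad\mu_0=R\theta\mu.$$

Note that $\theta\le1/\omega$ and $m\theta\le2\omega^{-\eta}$. Hence $\theta_i=\theta(1+O(\omega^{-\eta}))$ whenever $0\le i-N=O(m)$.

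*Step 1: motion on a line.* Define $\gamma^\circ$ by $1/\gamma^\circ=\mu+\kappa\sigma(0)$, so that $\gamma^\circ\mu>1$. Let $\gamma_i=a$ up to time $N$. Let it rise linearly to $\gamma^\circ$ during the next $m$ steps, and keep it there up to time $N'=N+Jm$. The integer $J$ is fixed below. With $\xi^+=\max\{\xi,0\}$, set

$$\xi_k=0,\qquad\xi_{i+1}=\theta_iR+(1-\theta_i)\big(\xi_i-\gamma_i(\mu_0+L\xi_i^+)\big),$$

$$\tilde x_i=\bar z+\xi_iw,\qquad g_i=(\mu_0+L\xi_i^+)w\qquad(k\le i\le N').$$

Then (20) holds, and $z_i=z^\circ+\min\{\xi_i,0\}w$, where $z^\circ=\bar z-\mu_0w/L$.

Since $a\mu\le1$ and $La\le1$, we have $\xi_i\ge0$ for $i\le N$. Also $\xi_{i+1}^+\le R\theta_i+(1-La)\xi_i^+$ and $\theta_{i+1}\ge(1-La/2)\theta_i$. Induction gives $\xi_i^+\le2R\theta_i/(La)$.

After time $N$, each increment of $\xi_i$ is therefore $O(\theta)$, as long as $|\xi_i|\le1$. It follows that $\xi_i=O(m\theta)$ on $[N,N']$, and on $[N,N+m]$ the implied constant does not depend on $J$. For $N+m\le i<N'$,

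$$\xi_{i+1}-\xi_i\le-R\theta\big(\gamma^\circ\mu-1-o(1)\big).$$

We can thus fix $J$ so that, for large $N$,

$$\xi_{N'}=\min_{k\le i\le N'}\xi_i\le-K_0m\theta,\qquad K_0:=R\kappa\int_0^\infty(1+\|V\|)\,T.\tag{22}$$

Put $\phi_i=\mu_0\langle w,z_i-z_{N'}\rangle$ for $i\le N'$.

*Step 2: following the curve.* Set $g(t)=\mu_0w+R\kappa\theta\,p(t)$ and $\tau_{N'}=0$. For $i\ge N'$ define recursively

$$\frac1{\gamma_i}=\mu+\kappa\sigma(\tau_i),\qquad g_i=g(\tau_i),\qquad m\int_{\tau_i}^{\tau_{i+1}}T=\gamma_i.$$

At $i=N'$ this agrees with Step 1. Define $\tilde x_i$ by (20), and put $z_i=\tilde x_i-g_i/L$. Stop at the first $n$ with $\tau_n\ge\bar\tau:=(1-2\eta)\log\omega$.

On $[0,\bar\tau+1]$ we have $mT\ge\theta^{-1}\omega^{\eta-1}/e$. Hence the recursion is well defined, and

$$\tau_{i+1}-\tau_i=O(\theta\omega^{1-\eta})=O(\omega^{-\eta}).\tag{23}$$

Since $T$ is integrable, $n-N=O(m)$. The stepsize increments are $O(\theta\omega^\eta)$ in Step 1 and $O(\theta\omega^{1-\eta})$ here. This proves (i).

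For $N'\le i\le n$ we have $\|g_i\|=O(\theta\log\omega)$, so (20) gives $\|\tilde x_i-\bar z\|=O(\omega^{-\eta}\log\omega)$. Consequently,

$$\begin{aligned}\frac{z_i-z_{i+1}}{\gamma_i}&=(1-\theta_i)g_i-\frac{\theta_i}{\gamma_i}(u-\tilde x_i)+\frac{g_{i+1}-g_i}{L\gamma_i}\\&=R\kappa\theta\big[V(\tau_i)+O(\omega^{-\eta}\log\omega)\big].\end{aligned}$$

Define $\tilde V=(z_i-z_{i+1})/(R\kappa\theta\gamma_i)$ on $[\tau_i,\tau_{i+1})$. By (23), $\|\tilde V-V\|=O(\omega^{-\eta}\log\omega)$ on $[0,\tau_n)$. Since $p$ is Lipschitz and $\tau_n=O(\log\omega)$, for large $N$ we have

$$|\langle p(s)-p(t),\tilde V(t)-V(t)\rangle|\le c\min\{1,|s-t|\}\tag{24}$$

for $s\in[0,\tau_n]$ and $t\in[0,\tau_n)$, where $c$ is the constant of Lemma 2.5. Put

$$z(t)=z_{N'}-R\kappa\theta m\int_0^t\tilde V\,T,\qquad\phi(t)=\int_0^t\langle g,z'\rangle,\qquad\phi_i=\phi(\tau_i).$$

Then $z(\tau_i)=z_i$.

*Step 3: verification.* For $s,s'\in[0,\tau_n]$,

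$$\phi(s')-\phi(s)-\langle g(s),z(s')-z(s)\rangle=(R\kappa\theta)^2m\int_s^{s'}\langle p(s)-p(t),\tilde V(t)\rangle\,T(t)\,dt.$$

This is nonnegative by (24), together with Lemma 2.5(iv) if $s\le s'$ and Lemma 2.5(iii) if $s'\le s$. So (ii) holds for $i,j\ge N'$.

If $j\le N'\le i$, then $z_j-z_{N'}$ is a nonnegative multiple of $w$ by (22), and $\langle g_i,w\rangle\le\mu_0$. Hence

$$l_i(z_j)\le l_i(z_{N'})+\mu_0\langle w,z_j-z_{N'}\rangle\le\phi_j.$$

If $i\le N'$, then $l_i=l_{N'}+L\xi_i^+\langle w,\cdot-z^\circ\rangle$. Every $z_j$ satisfies $\langle w,z_j-z^\circ\rangle\le0$; for $j\ge N'$ this follows from (22) and $\|z_j-z_{N'}\|\le K_0m\theta$. Thus $l_i(z_j)\le l_{N'}(z_j)\le\phi_j$, which completes (ii).

Property (iii) follows, for large $N$, from the bounds above and the choice of $k$. For (iv), take $\hat w=w'+\varepsilon w$ with $\varepsilon>0$ small.

Finally, Lemma 2.5(ii) gives

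$$\|g_n\|^2\ge\big(\tfrac12-3\eta-o(1)\big)(1-2\eta)R^2\kappa^2\theta^2\log\omega.$$

We have $\theta\ge\theta_n$, and $\log\omega_n\le(1+\eta)\log\omega$ by (21), because $n-N=o(1/\theta)$. This proves the first part of (v). The second part holds because $k$ is fixed and $\omega_n\to\infty$. □

## 3. Main results

We begin with the upper bound and then show that it is attained.

**Theorem 3.1.** *Let $(x_n)$ be generated by VAM (2) under (A1) and (A2). Then $x_n\to x^*$, and the following hold.*

*(i) If $\sum|\gamma_{n+1}-\gamma_n|<\infty$, or if $\gamma_{n+1}-\gamma_n=O(\theta_n)$, then $r_n=O(\theta_n)$.*

*(ii) If (A3) holds, $\omega_n\to\infty$, and $\gamma_{n+1}-\gamma_n=O(\omega_n\theta_n)$, then*

$$\limsup_{n\to\infty}\frac{r_n}{\theta_n\sqrt{\log\omega_n}}\le\frac1{\sqrt8}\Big(\frac1a-\frac1b\Big)\|h(x^*)-x^*\|.$$

*Proof.* We use the notation of Lemmas 2.3 and 2.4. Together they give

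$$r_n\le K\theta\Big(\sqrt{\log\frac m\ell}+\sum_{i=n-\ell}^{n-1}|\gamma_{i+1}-\gamma_i|\Big),\qquad\ell_0\le\ell\le m/2.\tag{25}$$

The choice $\ell=\lfloor m/2\rfloor$ proves (i).

The choice $\ell=\ell_0$ shows that $r_n\to0$ in all cases. Thus $x_n-y_n\to0$ and $g_n\to0$, so every weak cluster point of $(x_n)$ lies in $S$. Hence $\limsup\langle h(x^*)-x^*,x_n-x^*\rangle\le0$. As in [16, (21)],

$$\|x_{n+1}-x^*\|^2\le(1-(1-\rho^2)\theta_n)\|x_n-x^*\|^2+2\theta_n\langle h(x^*)-x^*,x_{n+1}-x^*\rangle.$$

Since $\sum\theta_n=\infty$, we conclude that $x_n\to x^*$ (see [14]).

To prove (ii), put $\Lambda=\log\omega_n$ and $\ell=\lceil\Lambda^{1/4}/(\omega_n\theta)\rceil$. Then

$$\ell\to\infty,\qquad\ell\theta\Lambda\to0,\qquad\frac m\ell\le\omega_n,\qquad\sum_{i=n-\ell}^{n-1}|\gamma_{i+1}-\gamma_i|\le K\Lambda^{1/4}.\tag{26}$$

So (25) yields $r_n\le K\theta_n\sqrt{\log\omega_n}$ for all large $n$. Applying this at earlier indices gives

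$$\|g_k\|\le r_k\le K\theta\sqrt\Lambda,\qquad n-m\le k\le n.\tag{27}$$

It remains to identify the constant. Let $I$ be the largest integer with $2^I\ell\le m/\Lambda$, and put $k_i=n-2^i\ell$ for $0\le i\le I$. By Lemma 2.4,

$$\mathcal E_{k_I}\le K\theta^2\log(2\Lambda)=o(\theta^2\Lambda).\tag{28}$$

Set $R=\|h(x^*)-x^*\|$, $d=\theta\mu(h(x^*)-x^*)$, and $\Phi=F-\langle d,\cdot\rangle$. Uniformly for $k_I<k\le n$, we have $e_{k-1}/\theta\to h(x^*)-x^*$. Since $|1/\gamma_k-\mu|\le\kappa$,

$$\bar\varepsilon:=\max_{k_I<k\le n}\|e_{k-1}/\gamma_k-d\|\le(\kappa R+o(1))\theta.\tag{29}$$

On each block $k_{i+1}\le k\le k_i$ we compare $(y_k)$ with a proximal sequence, in the spirit of Kobayashi [9]. Define

$$\hat y_{k_{i+1}}=y_{k_{i+1}},\qquad\hat y_k=\operatorname{prox}_{\gamma_kF}(\hat y_{k-1}+e_{k-1}).$$

Then $\hat y_{k-1}-\hat y_k=\gamma_k\hat g_k-e_{k-1}$ with $\hat g_k\in\partial F(\hat y_k)$, while $y_{k-1}-y_k=\gamma_kG_k-e_{k-1}$. By (6),

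$$\langle G_k-\hat g_k,y_k-\hat y_k\rangle\ge-\tfrac L2\gamma_k^2r_k^2.$$

Therefore $\|y_k-\hat y_k\|^2\le\|y_{k-1}-\hat y_{k-1}\|^2+Kr_k^2$. By (27),

$$\|y_{k_i}-\hat y_{k_i}\|\le K\theta\sqrt{2^i\ell\Lambda}.$$

Apply (5) along $(\hat y_k)$, with $g=\hat g_k-d$ and $\varepsilon=e_{k-1}/\gamma_k-d$. Then use Lemma 2.1 and $s_{k_i}\ge a2^i\ell$ to return to $y_{k_i}$. The result is

$$E^\Phi_{s_{k_i}}(y_{k_i})\le E^\Phi_{s_{k_{i+1}}}(y_{k_{i+1}})+\frac{\bar\varepsilon^2}2\log\frac{s_{k_{i+1}}}{s_{k_i}}+\frac{K\theta^2\Lambda}{\sqrt{2^i\ell}}.$$

Sum over $0\le i<I$. The last terms add up to $o(\theta^2\Lambda)$. By Lemma 2.1, replacing $\Phi$ by $F$ at the two ends costs $O(\theta^2\sqrt\Lambda)$. From (26), (28) and (29) we obtain

$$\mathcal E_{n-\ell}\le\big(\tfrac12\kappa^2R^2+o(1)\big)\theta^2\Lambda.$$

Now (11) and (13), with $\tau=1$, give

$$\mathcal E_{n-\ell}\ge\operatorname{Av}\big[\|v_k\|^2-2\langle v_k-g_k,v_k\rangle\big].$$

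Summing (8) and using (27) gives $\operatorname{Av}\|v_k-g_k\|^2\le K\theta^2(1+\Lambda/\ell)=o(\theta^2\Lambda)$. By the Cauchy–Schwarz inequality and (7), some $k\in(n-\ell,n]$ satisfies

$$r_k\le\big(\kappa R/\sqrt2+o(1)\big)\theta\sqrt\Lambda.$$

By (9) and (26), the same bound holds for $r_n$. □

**Theorem 3.2.** *Let $\dim H=\infty$, $u\in H$, and $0<a<b<2/L$. Assume (A2), (A3) and $\omega_n\to\infty$. There exist a convex $L$-smooth $f:H\to\mathbb R$, whose set $S$ of minimizers is nonempty and does not contain $u$, and stepsizes $\gamma_n\in[a,b]$ with*

$$\gamma_{n+1}-\gamma_n=o(\omega_n\theta_n),$$

*such that, for every $x_0\in H$, the iteration*

$$x_{n+1}=\theta_nu+(1-\theta_n)(x_n-\gamma_n\nabla f(x_n))\tag{30}$$

*satisfies*

$$\limsup_{n\to\infty}\frac{\|\nabla f(x_n)\|}{\theta_n\sqrt{\log\omega_n}}=\frac1{\sqrt8}\Big(\frac1a-\frac1b\Big)\operatorname{dist}(u,S).$$

*Proof.* Decreasing $L$ if necessary, we may assume $Lb\le1$. We join infinitely many orbit pieces from Lemma 2.6 by convex interpolation (compare [13]).

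Before stage $j$ we have finitely many triples $(z_i,g_i,\phi_i)$. The maximum $\Phi_{j-1}$ of their affine functions satisfies $\Phi_{j-1}(z_i)=\phi_i$. We also have a point $\bar z_j$ and a number $c_j$ with

$$\Phi_{j-1}(\bar z_j)<c_j<\min_i\phi_i.\tag{31}$$

Initially there are no triples, $c_1=0$, and $\|u-\bar z_1\|=1$.

At stage $j$, first bring the stepsize back to $a$ by increments of size at most $\theta_i$. This takes finitely many steps, since $\sum\theta_i=\infty$. Keep it equal to $a$ until the new piece begins; before the first piece, take $\gamma_i=a$.

Apply Lemma 2.6 with $\bar z=\bar z_j$, $\eta=1/(20j)$, a number $\delta=\delta_j\le2^{-j-2}$, and $k_0$ beyond all indices used so far. Denote the resulting interval by $[k_j,n_j]$, and add $c_j$ to all the new values $\phi_i$. By (31) and Lemma 2.6(iii), a sufficiently small $\delta_j$ ensures that:

- each new affine function is below $\phi_i$ at each old point $z_i$;
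- $\Phi_{j-1}(z_i)<\phi_i$ at each new point $z_i$;
- each new value is smaller than each old value.

The maximum $\Phi_j$ of all the affine functions therefore interpolates all the triples.

Let $z$ be a new point of least value, and put $\bar z_{j+1}=z-t\hat w$. For small $t>0$, Lemma 2.6(iv) and the second property above give $\Phi_j(\bar z_{j+1})<\min_i\phi_i$. We may also require $\|\bar z_{j+1}-\bar z_j\|\le2\delta_j$. So (31) can be continued, and $\bar z_j$ converges to a point $\bar z$. All these points lie at distance at least $\frac12$ from $u$.

The stepsizes satisfy $\gamma_{n+1}-\gamma_n=o(\omega_n\theta_n)$, because $\delta_j\to0$ and $\omega_n\to\infty$.

The function $\Phi=\sup_j\Phi_j$ is finite, convex and $1$-Lipschitz, and $g_i\in\partial\Phi(z_i)$ for every triple. Let $f$ be its Moreau envelope from Proposition 2.1(iii). Then $\nabla f(\tilde x_i)=g_i$, so each piece $(\tilde x_i)_{k_j\le i\le n_j}$ obeys (30) exactly. Since $\tilde x_{n_j}\to\bar z$ and $g_{n_j}\to0$, we have $\bar z\in S$.

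Now take any orbit $(x_n)$ of (30). By Theorem 3.1 it converges to $P_Su$. Assumption (A2) gives $1-\theta_i\le1-\theta_{i+1}\le\theta_{i+1}/\theta_i$. Using Lemma 2.6(v), we get

$$\|x_{n_j}-\tilde x_{n_j}\|\le\|x_{k_j}-\tilde x_{k_j}\|\prod_{i=k_j}^{n_j-1}(1-\theta_i)\le K\frac{\theta_{n_j}}{\theta_{k_j}}\le K\delta_j\theta_{n_j}\sqrt{\log\omega_{n_j}}.$$

In particular, $P_Su=\bar z\ne u$. Lipschitz continuity of $\nabla f$ and Lemma 2.6(v) now yield

$$\liminf_{j\to\infty}\frac{\|\nabla f(x_{n_j})\|}{\theta_{n_j}\sqrt{\log\omega_{n_j}}}\ge\frac\kappa{\sqrt2}\|u-\bar z\|.$$

Theorem 3.1(ii) gives the reverse inequality for the upper limit. □

Together, the two theorems give an exact threshold for the variation of the stepsizes.

**Corollary 3.1.** *Let $\dim H=\infty$ and $0<a<b<2/L$, and assume (A2) and (A3). The conditions $\gamma_n\in[a,b]$ and $\gamma_{n+1}-\gamma_n=O(\omega_n\theta_n)$ guarantee $r_n=O(\theta_n)$ for every instance of (2) if and only if $(\omega_n)$ is bounded.*

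Taking $\omega_n=(n+2)^{1-p}$ gives the following statement for the standard weights.

**Corollary 3.2.** *Let $\theta_n=1/(n+2)$ and $0\le p<1$. If (A1) holds and $\gamma_{n+1}-\gamma_n=O(n^{-p})$, then*

$$\limsup_{n\to\infty}\frac{n\,r_n}{\sqrt{\log n}}\le\sqrt{\frac{1-p}8}\,\Big(\frac1a-\frac1b\Big)\|h(x^*)-x^*\|.$$

*If $a<b$ and $\dim H=\infty$, equality holds for an instance with $h(x^*)\ne x^*$ and $\gamma_{n+1}-\gamma_n=o(n^{-p})$.*

**Remark 3.1.** The case $p=0$ answers the quantitative form of the question in [16]. In infinite dimensions, condition (b) improves neither the order nor the asymptotic constant of the worst residual: both are the same as for arbitrary stepsizes in $[a,b]$. Since $\|x_{n+1}-x_n\|=\gamma_nr_n+O(\theta_n)$, the order $\sqrt{\log n}/n$ is also sharp for successive differences.

**Remark 3.2.** Function values do not show this loss. By (14), $F(y_k)\le F(y_{k-1})+K\theta^2$. Together with (12), this gives $f(y_n)-f(x^*)=O(\theta_n)$ under (A1) and (A2) alone.

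Our last result shows that Theorem 3.2 needs infinitely many dimensions.

**Theorem 3.3.** *If $\dim H<\infty$ and (A1) and (A2) hold, then VAM (2) satisfies $r_n=O(\theta_n)$, with no condition on $\gamma_{n+1}-\gamma_n$.*

*Proof.* Fix a large $n$ and use the notation of Lemmas 2.3 and 2.4. They provide an index $j_0\in(n-m,n]$ and a constant $K_1$ such that $\|g_{j_0}\|\le K_1\theta$ and $\|g_i\|\le\|g_{i-1}\|+K_1\theta$ for $j_0<i\le n$.

Suppose $j\ge j_0$ satisfies $\|g_i\|\ge\|g_j\|$ for all $i\in(j,n]$, and let $j<k\le n$. All sums below run over $j<i\le k$. By (8), $\sum\|v_i-g_i\|^2\le K(k-j)\theta^2$. By convexity,

$$\sum\gamma_i\langle g_i,v_i\rangle\le F(y_j)-F(y_k)\le\sum\gamma_i\langle g_j,v_i\rangle.$$

Since

$$2\langle g_i-g_j,v_i\rangle=\|v_i-g_j\|^2-\|v_i-g_i\|^2+\|g_i\|^2-\|g_j\|^2,$$

we obtain $\sum\gamma_i\|v_i-g_j\|^2\le K(k-j)\theta^2$. After enlarging $K_1$, the vector $\bar v=(y_j-y_k)/\sum\gamma_i$ therefore satisfies $\|\bar v-g_j\|\le K_1\theta$. Monotonicity of $\partial F$ gives $\langle g_k-g_j,\bar v\rangle\le0$, and hence

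$$\langle g_k,g_j\rangle\le\|g_j\|^2+2K_1\theta\|g_k\|.\tag{32}$$

This is an approximate form of Ferry's inequality for critical points of distance functions [5].

Put $W_p=8^{p+1}K_1\theta$, and suppose $\|g_n\|>W_P$. For $1\le p\le P$, let $j_p$ be the last index in $[j_0,n]$ with $\|g_{j_p}\|\le W_p$. Then $\|g_{j_p}\|\ge W_p/2$, the indices $j_p$ increase, and (32) applies with $j=j_p$. For $p<p'$, the cosine of the angle between $g_{j_p}$ and $g_{j_{p'}}$ is thus at most $\frac14+\frac1{16}<\frac12$.

The corresponding unit vectors are more than distance $1$ apart, so a volume comparison gives $P\le3^{\dim H}$. Hence $\|g_n\|=O(\theta_n)$. By (7) and (A2), $r_{n+1}=O(\theta_{n+1})$. □
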